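# Realisation of warped Riemannian metrics by location-scale models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Said, Bombrun and Berthoumieu proved that the Rao-Fisher metric of an invariant location-scale model on an irreducible Riemannian symmetric space is warped. The present paper replaces this necessary condition by a necessary and sufficient one, valid on every Riemannian symmetric space. On a compact space, all invariant metrics occur. Each irreducible factor of non-compact type forces its squared warping function above $h^2/d$, where $h$ is its volume entropy and $d$ its dimension. These bounds, and a similar one for the Euclidean factor, must hold uniformly over ranges of scales of finite length, and there is no other obstruction. The proof rests on a Nash-type theorem for arbitrary Riemannian homogeneous spaces: an invariant metric which dominates a Rao-Fisher metric is itself a Rao-Fisher metric. It also follows that all complete invariant metrics occur precisely when the symmetry group is amenable.

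## I. Introduction

Warped Riemannian metrics, which Bishop and O'Neill used to build manifolds of negative curvature [3], appear in information geometry through location-scale models. Such a model on a Riemannian manifold $M$ is a family of densities $p(x|\bar x,\sigma)$, with $\bar x\in M$ and $\sigma>0$. It is invariant under a group of isometries $G$ if
$$p(g\cdot x\,|\,g\cdot\bar x,\sigma)=p(x|\bar x,\sigma)\qquad\text{for all }g\in G. \tag{1}$$
Said, Bombrun and Berthoumieu [1, Theorem 1] proved that, if $M$ is an irreducible symmetric space with isometry group $G$, the Rao-Fisher metric of such a model has the length element
$$\alpha^2(\sigma)\,d\sigma^2+\beta^2(\sigma)\,ds_M^2 . \tag{2}$$

This leaves open which functions $\alpha,\beta$ occur, and what happens on other spaces. The main result below, Theorem 1 of Section III, answers both questions for all symmetric spaces. In the setting of [1], the answer is as follows. If $M$ is compact, every metric (2) comes from a model. If $M$ is not compact, and $h$ is its volume entropy, then (2) comes from a model **if and only if**
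$$\inf_{\sigma\in J}\beta^2(\sigma)>\frac{h^2}{\dim M}\qquad\text{for every interval $J$ with }\int_J\alpha\,d\sigma<\infty . \tag{3}$$
Theorem 1 needs neither irreducibility nor simple connectedness, and it allows several scale or shape parameters.

Earlier work on invariant models goes from the model to the metric. Said and Berthoumieu [2] announced (2) for isotropy-irreducible homogeneous spaces, and indicated a multiply-warped version, which is worked out in [1] for the Riemannian Gaussian model. General invariance properties are studied in [4], [5]. In the opposite direction, prescribed metrics are realised as Rao-Fisher metrics in [6], [7], but the sample space is free and (1) is not imposed. Likewise, the equivariant isometric embedding theorem of [8] concerns compact groups and leaves the representation free. Here the group may be non-compact, the representation must be $L^2(M)$, and the functions must be positive. No converse to the theorem of [1] seems to have been known.

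The tool for constructing models is Theorem 2, proved in Appendix A. The idea of increasing a metric by small, rapid spirals is due to Nash [9]. The constant in (3) also has a history. The non-strict bound amounts to the classical value $h^2/4$ of the bottom of the spectrum, and the proof below refines the argument which goes back to McKean [11]. The same constant, and the use of exponentially decaying densities to approach it, appear in the work of Besson, Courtois and Gallot [12]. It also gives the Rao-Fisher metric of the Poisson kernel in rank one [13].

Section IV treats arbitrary homogeneous spaces. Theorem 3 shows that, over a compact range of scales, Hardy inequalities are the only obstructions. Proposition 2 identifies the spaces with no obstruction, and those for which the conclusion (2) holds. Section V gives examples, and disproves the conjecture of [2] that the metrics (2) arising from models always have negative curvature.

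## II. Background on invariant location-scale models

Let $M$ be a connected Riemannian manifold of positive dimension, with metric $Q$ and distance $d(\cdot,\cdot)$. Let $G$ be a closed transitive group of isometries. Fix $o\in M$, with compact stabiliser $K$, and put $V=T_oM$. The scale $\sigma$ ranges over a connected manifold $\Sigma$ of positive dimension. The case of [1] is $\Sigma=(0,\infty)$.

A *model* is a smooth positive function $p(x|z)$ of $x\in M$ and $z=(\bar x,\sigma)\in M\times\Sigma$, which is a probability density in $x$ and satisfies (1). Its *Fisher form* is
$$U\longmapsto\mathbb E_z\big(d_z\log p(x|z)\,U\big)^2. \tag{4}$$
The model is *regular* if this form is finite and continuous; it may be degenerate. A smooth Riemannian metric on $M\times\Sigma$ is *realisable* if it is the Fisher form of a model. Inequalities between forms are pointwise, and $<$ means that the difference is positive definite.

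A model is equivalent to its *profile* $f_\sigma(x)=\sqrt{p(x|o,\sigma)}$. This can be any jointly smooth family of positive $K$-invariant functions with $\|f_\sigma\|=1$, where the norm is that of $L^2(M)$.

Choose an $\mathrm{Ad}(K)$-invariant complement of the Lie algebra of $K$, and let $X_u$ be its element corresponding to $u\in V$. For a function $\phi$ on $M$ or on $G$, put $D_u\phi(x)=\frac{d}{dt}\big|_{0}\phi(\exp(-tX_u)\cdot x)$. For $U=s+u\in T_\sigma\Sigma\oplus V$, put
$$U\phi=\partial_s\phi+D_u\phi,\qquad I[\phi](U,U)=4\|U\phi\|^2,\qquad B[\phi](u,u)=4\|D_u\phi\|^2. \tag{5}$$
Invariant forms on $M\times\Sigma$ are identified with their values along $\{o\}\times\Sigma$. The Fisher form is invariant by (1), and it equals $I[f]$.

Call a function on $M$ *admissible* if it is smooth, positive, $K$-invariant, of unit norm, and has finite $B$. Fix a bounded admissible function $F_*$. One is obtained by summing a $K$-invariant partition of unity with sufficiently small positive coefficients, and normalising.

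**Remark 1 (cut-offs):** on $G$, the $D_u$ are right-invariant vector fields. Take the usual cut-offs for a complete right-invariant metric, and average them over $K\times K$. This gives $K$-invariant $\chi_j\in C_c^\infty(M)$ with $0\le\chi_j\le1$, eventually equal to $1$ on each compact set, and with $\sup|D_u\chi_j|\to0$. Since the flow of $D_u$ preserves volume, it follows that
$$\int_M D_u\phi=0\qquad\text{if $\phi$ is smooth and }\phi,\,D_u\phi\in L^1. \tag{6}$$
In particular, $\langle F,D_uF\rangle=0$ for admissible $F$. ■

**Remark 2 (regular models):** for a regular model, $f_\sigma$, $\partial_sf_\sigma$ and $D_uf_\sigma$ are continuous in $L^2$, because pointwise convergence together with convergence of norms implies $L^2$ convergence. Hence $\sigma\mapsto f_\sigma$ is $C^1$ in $L^2$, and $\langle f,Uf\rangle=0$. If a curve of length $L$ for the Fisher form joins $z$ to $z'$, then
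$$\big\|\sqrt{p(\cdot|z)}-\sqrt{p(\cdot|z')}\big\|\le L/2, \tag{7}$$
by integration along the curve. ■

**Remark 3 (mixing and normalising):** the Cauchy-Schwarz inequality gives
$$F^2=\sum_i\phi_i^2>0\quad\Longrightarrow\quad (UF)^2\le\sum_i(U\phi_i)^2, \tag{8}$$
and likewise for averages over a compact group. Call a function $b$ on $M\times\Sigma$ *tame* if it is smooth, positive, $K$-invariant and, locally in $\sigma$, of the form $c(\sigma)F_*$ outside a compact subset of $M$. Then $F=b/\|b\|$ is a profile with a smooth Fisher form. By (6), $\|b\|\,UF$ is the component of $Ub$ orthogonal to $b$. Thus
$$I[F]\le I[b]/\|b\|^2 \tag{9}$$
at every scale. ■

**Remark 4 (cross terms):** if $K$ fixes no non-zero vector of $V$, an invariant metric has no cross terms between $M$ and $\Sigma$. If $\Sigma=(0,\infty)$, cross terms can be removed as follows. Let $\partial_\sigma+Z_\sigma$ be orthogonal to the slices $M\times\{\sigma\}$. The field $Z_\sigma$ on $M$ is $G$-invariant, hence bounded locally uniformly in $\sigma$. Its flow $\Psi_\sigma$, with $\Psi_1=\mathrm{id}$, therefore exists for all $\sigma$ and commutes with $G$. Pulling back by $\Psi(\bar x,\sigma)=(\Psi_\sigma\bar x,\sigma)$ removes the cross terms. This preserves realisability, since $p(x|\Psi(z))$ is again a model. ■

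## III. Characterisation of Rao-Fisher metrics

Every Riemannian symmetric space is a Riemannian product
$$M=M_c\times M_0\times M_1\times\dots\times M_l , \tag{10}$$
where $M_c$ is compact, $M_0$ is Euclidean, and $M_1,\dots,M_l$ are irreducible of non-compact type. Some factors may be absent. Isometries preserve the first two factors and permute the others. Indeed, the deck group of the universal cover acts by translations on its Euclidean factor, and trivially on its factors of non-compact type [14, §8.3]. The span of these translations is absorbed into $M_c$.

Let $Q_q$ be the metric of $M_q$. For $q\ge1$, let $d_q$ be its dimension and $h_q$ its volume entropy, the exponential growth rate of the volume of balls. It is classical that $h_q=2|\rho|$, where $\rho$ is the half-sum of the positive restricted roots, counted with multiplicity [15, Chapter I, §5].

**Theorem 1.** *Let $M$ be a Riemannian symmetric space, and let $G$ contain its geodesic symmetries. Every invariant Riemannian metric on $M\times\Sigma$, and so every realisable one, has the form*
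$$I=A+C_\sigma+\sum_{q=1}^l\beta_q^2(\sigma)\,Q_q , \tag{11}$$
*where $A$ is a metric on $\Sigma$ and $C_\sigma$ is a metric on $M_c\times M_0$. Assume that $\Sigma=(0,\infty)$ or, more generally, that bounded subsets of $(\Sigma,A)$ are totally bounded. Then the invariant metric $I$ is realisable if and only if, for each bounded subset $J$ of $(\Sigma,A)$, there exists $\varepsilon>0$ such that*
$$C_\sigma\ge\varepsilon\,Q_0\qquad\text{and}\qquad\beta_q^2(\sigma)\ge\frac{h_q^2}{d_q}+\varepsilon\qquad(\sigma\in J,\ 1\le q\le l). \tag{12}$$

**Remark 5:** if $I$ is complete, bounded subsets of $\Sigma$ are relatively compact, and (12) just says that $\beta_q^2>h_q^2/d_q$. For incomplete metrics, uniformity matters. On $\mathbb R^d\times(0,\infty)$, the metric $d\sigma^2+\sigma^2Q$ is not realisable, although its restriction to $\sigma>\sigma_0$ is realisable for every $\sigma_0>0$. ■

Sufficiency in Theorem 1 depends on the next theorem, in which $M$ need not be symmetric.

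**Theorem 2.** *Assume that $\Sigma=(0,\infty)$, or that $K$ fixes no non-zero vector of $V$. An invariant Riemannian metric $I$ is realisable if and only if $I\ge I^0$, for the Fisher form $I^0$ of some regular model. If $\dim M\ge2$, the model realising $I$ can be chosen identifiable, meaning that $z\mapsto p(\cdot|z)$ is injective.*

**Proof:** necessity is trivial. The other statements are proved in Appendix A. ■

**Remark 6:** as in [1, Theorem 1], no shape is imposed on the densities. Those constructed here oscillate near $\bar x$. No claim is made about realisation by unimodal or exponential models. ■

**Proposition 1.** *Under the assumption of Theorem 2, let $I=A+B_\sigma$ be an invariant Riemannian metric without cross terms. Suppose that each bounded subset $J$ of $(\Sigma,A)$ admits an admissible $F$ with $B[F]\le B_\sigma$ for all $\sigma\in J$. Then $I$ is realisable.*

**Proof:** by smoothing the distance to a point, choose a smooth function $r$ on $\Sigma$ with $|dr|\le2$, such that the sets $\{|r|\le c\}$ are bounded. Take $w\in C_c^\infty(\mathbb R)$ with $\sum_{n\in\mathbb Z}w^2(t-n)=1$, and put $w_n=w(r/L-n)$. For large $L$, one has $4\sum dw_n^2\le A$.

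Let $F_n$ be an admissible function associated with the support of $w_n$, and consider the profile $F=(\sum w_n^2F_n^2)^{1/2}$. By (8) and (6),
$$I[F]\le4\sum dw_n^2+\sum w_n^2\,B[F_n]\le I .$$
This profile is regular, by (8) and dominated convergence. Theorem 2 applies. ■

**Proof of Theorem 1:** the symmetry at $o$ acts on $V$ by $-1$, which excludes cross terms with $\Sigma$. The group $G$ contains all transvections. Therefore, for $q\ge1$, a subgroup of $K$ acts irreducibly and non-trivially on $T_oM_q$, and trivially on the other factors. Schur's lemma gives (11), as in [1]. From now on, take the $X_u$ to be infinitesimal transvections.

*Sufficiency of (12):* given $J$ and $\varepsilon$, put $a_q^2=h_q^2+\varepsilon d_q$ and
$$F^2(x)\ \propto\ \exp\Big(-\tfrac{\varepsilon}{2}|x_0|^2-\sum_{q\geq 1}a_q\sqrt{1+d^2(x_q,o_q)}\Big),$$
where $o_0$ is the origin of $M_0$. This function is $K$-invariant, and it is integrable because $a_q>h_q$. Under this density, the factors are independent and their scores have mean zero. Thus $B[F]$ is block diagonal. It vanishes on $M_c$ and equals $\varepsilon Q_0$ on $M_0$. On $M_q$, it is a multiple of $Q_q$ with trace at most $a_q^2$, since the log-density is $a_q$-Lipschitz in $o_q$. By (12), Proposition 1 applies.

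*Necessity of (12):* let the profile $f$ realise $I$. It will be shown that there are bounded functions $W_q$ on $M$, positive almost everywhere and independent of $\sigma$, such that
$$d_q\,\beta_q^2(\sigma)\ge h_q^2\Big(1+\int W_qf_\sigma^2\Big)\qquad(q\ge1), \tag{13a}$$
$$C_\sigma\ge\frac{4}{\pi^2}\Big(\int W_0f_\sigma^2\Big)^2Q_0 . \tag{13b}$$
If $J$ is bounded, then it is totally bounded. By (7), the set $\{f_\sigma:\sigma\in J\}$ has compact closure in the unit sphere of $L^2$. Each function $\phi\mapsto\int W_q\phi^2$ is continuous and positive on this sphere. It therefore has a positive minimum on this closure, and (12) follows.

*Proof of (13a):* put $\varphi(x,\bar x)=\sqrt{p(x|\bar x,\sigma)}$, and let $\nabla^q$ denote the gradient along $M_q$. The symmetry at a midpoint of $x$ and $\bar x$ exchanges these points and preserves each factor. Hence both $\varphi$ and $|\nabla^q_{\bar x}\varphi|$ are symmetric functions, so that $|\nabla^q_{\bar x}\varphi|=|\nabla^q_x\varphi|$. Taking the trace of (4) along $M_q$ gives
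$$d_q\beta_q^2=4\|\nabla^qf_\sigma\|^2 .$$

In Iwasawa coordinates on $M_q$, put $\gamma_+(n\exp H\cdot o)=-\rho(H)/|\rho|$. This Busemann function is real analytic, with $|\nabla\gamma_+|=1$ and $\Delta\gamma_+=h_q$ [15, Chapter II, §3]. Let $\gamma_-$ be its composition with the symmetry at $o$, and regard both as functions on $M$. The fields $f_\sigma^2\nabla\gamma_\pm$ and their divergences are integrable. Since $M$ is complete, integration by parts is allowed, and gives
$$\big\|2\nabla^qf_\sigma+h_qf_\sigma\nabla\gamma_\pm\big\|^2=d_q\beta_q^2-h_q^2 .$$
The triangle inequality yields
$$h_q^2\,\|f_\sigma(\nabla\gamma_+-\nabla\gamma_-)\|^2\le4(d_q\beta_q^2-h_q^2).$$
This is (13a), with $W_q=|\nabla\gamma_+-\nabla\gamma_-|^2/4$. Being analytic and equal to $1$ at $o$, this function is positive almost everywhere.

*Proof of (13b):* put $W_0=(1+|x_0|^2)^{-1}$. Let $u$ be tangent to $M_c\times M_0$, with Euclidean component $u_0$ of unit length. The function $\phi=\arctan(x_0\cdot u_0)$ satisfies $-D_u\phi\ge W_0$. Applying (6) to $\phi f_\sigma^2$,
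$$\int W_0f_\sigma^2\le2\int\phi f_\sigma D_uf_\sigma\le\pi\|D_uf_\sigma\|=\frac{\pi}{2}\,C_\sigma(u,u)^{1/2},$$
as required. ■

## IV. Extension to homogeneous spaces

In this section, $M=G/K$ is arbitrary and $\Sigma=(0,\infty)$. Let $\mathcal T$ be the space of $K$-invariant symmetric forms on $\mathbb R\oplus V$, identified with operators by means of $d\sigma^2+Q$.

Let $J\subset(0,\infty)$ be a compact interval. A *Hardy pair* on $J$ consists of a finite measure $\Lambda$, with positive semidefinite values in $\mathcal T$, and a probability measure $\mu$, such that
$$\int_J\mathrm{tr}\big(I[\phi]\,d\Lambda\big)\ge\int_J\|\phi_\sigma\|^2\,d\mu \tag{14}$$
for all $K$-invariant $\phi\in C_c^\infty(M\times\Sigma)$.

**Theorem 3.** *An invariant Riemannian metric $I$ agrees on $M\times J$ with a realisable metric if and only if $\int_J\mathrm{tr}(I\,d\Lambda)>1$ for every Hardy pair on $J$.*

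**Proof:** suppose $I$ agrees on $M\times J$ with a realisable metric. Proposition 4 of Appendix A gives a regular profile $f'$ with $I[f']\le cI$ on $J$, for some $c<1$. Apply (14) to $\chi_jf'$, cut off in $\sigma$ outside $J$, and let $j\to\infty$. This gives $c\int_J\mathrm{tr}(I\,d\Lambda)\ge1$.

Conversely, let $\mathcal O\subset C(J,\mathcal T\oplus\mathbb R)$ consist of the pairs $(T,m)$ such that
$$T>\sum_iI[\phi_i]\qquad\text{and}\qquad m<\sum_i\|\phi_i\|^2\qquad\text{on }J,$$
for some finite family of test functions as in (14). This is a non-empty open convex cone. Suppose that $(I,1)\notin\mathcal O$. By the Hahn-Banach theorem, some non-zero functional
$$(T,m)\longmapsto\int_J\mathrm{tr}(T\,d\Lambda)-\int_J m\,d\mu$$
is non-negative on $\mathcal O$ and non-positive at $(I,1)$.

The closure of $\mathcal O$ contains all pairs with $T\ge0$ and $m\le0$, and all pairs $(I[\phi],\|\phi\|^2)$. Hence $\Lambda\ge0$, $\mu\ge0$, and (14) holds. Moreover, $\int_J\mathrm{tr}(I\,d\Lambda)\le\mu(J)$. If $\mu=0$, this forces $\Lambda=0$, which is excluded. Dividing by $\mu(J)$ then produces a Hardy pair which violates the hypothesis.

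Thus $(I,1)\in\mathcal O$. For the corresponding $\phi_i$ and small $\delta>0$, the tame function $b=(\sum\phi_i^2+\delta F_*^2)^{1/2}$ has $I[b]<I$ and $\|b\|>1$ on $J$. By (9), $F=b/\|b\|$ satisfies $I[F]<I$ near $J$. Choose a smooth function $\theta(\sigma)\geq0$ which vanishes on $J$ and equals $1$ wherever this inequality fails. Then $I+\theta I[F]\ge I[F]$, and this metric is realisable by Theorem 2. ■

**Proposition 2.** *Let $\Sigma=(0,\infty)$.*

*(i) All invariant Riemannian metrics are realisable if and only if $M$ is compact.*

*(ii) All complete invariant Riemannian metrics are realisable if and only if $G$ is amenable.*

*(iii) All realisable metrics have the form (2) if and only if the representation of $K$ in $V$ is irreducible and non-trivial.*

**Proof of (i):** if $M$ is compact, apply Theorem 2 to the uniform model, for which $I^0=0$. Conversely, let $f$ realise $d\sigma^2+\sigma^2Q$. By (7), as $\sigma\to0$, $f_\sigma$ converges in $L^2$ to a $G$-invariant unit vector. So $M$ has finite volume and, being homogeneous, is compact.

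**Proof of (ii):** $G$ is amenable if and only if there are unit vectors $\xi_j\in L^2(G)$ with $\|L_g\xi_j-\xi_j\|\to0$ uniformly on compact sets, where $L$ is the left regular representation [16, Appendix G]. If $f$ realises the complete metric $\sigma^{-2}d\sigma^2+\sigma^2Q$, then (7) shows that the lifts of $f_{1/j}$ are such vectors.

Conversely, take such $\xi_j$, which may be assumed compactly supported. Take $\eta\in C_c^\infty(G)$ of integral $1$, and put $\phi_j=\int\eta(g)L_g\xi_j\,dg$. Then $\|\phi_j\|\to1$ and
$$D_u\phi_j=\int D_u\eta(g)\,(L_g\xi_j-\xi_j)\,dg\longrightarrow0\quad\text{in }L^2 .$$
Define admissible functions by
$$F_j^2(g\cdot o)\ \propto\ F_*^2(g\cdot o)/j+\iint_{K\times K}\phi_j^2(kgk')\,dk\,dk'.$$
By (8), $B[F_j]\to0$. Given a complete invariant metric, remove its cross terms by Remark 4. Bounded subsets of $\Sigma$ are then relatively compact, so Proposition 1 applies.

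**Proof of (iii):** by Theorem 2, the metric $B[F_*]+T$ is realisable for every constant positive definite $T\in\mathcal T$. These forms fill an open subset of $\mathcal T$. Thus (2) always holds exactly when $d\sigma^2$ and $Q$ span $\mathcal T$. By Schur's lemma, this is the stated condition. ■

## V. Examples: covariance matrices and hyperbolic space

In this section, $G$ is the full isometry group and $\Sigma=(0,\infty)$.

### A. Covariance matrices

For $n\ge2$, the space of $n\times n$ covariance matrices, with the metric $\mathrm{tr}[(\bar x^{-1}u)^2]$, is the product of a line $M_0$ and the space $M_1$ of such matrices with unit determinant. Its radial volume density is $\prod_{i<j}\sinh(|r_i-r_j|/2)$, see [1]. Therefore
$$h_1^2=\frac14\sum_{i=1}^n(n+1-2i)^2=\frac{n(n^2-1)}{12},\qquad d_1=\frac{(n-1)(n+2)}{2}.$$
By Theorem 1, a complete metric $\alpha^2d\sigma^2+\beta_0^2Q_0+\beta_1^2Q_1$ is realisable if and only if
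$$\beta_1^2(\sigma)>\frac{n(n+1)}{6(n+2)}\qquad\text{for all }\sigma .$$
Between matrices of equal determinant, the generalised Mahalanobis distance of [1] is $\beta_1(\sigma)$ times the Riemannian distance. It thus has an optimal lower bound which is independent of the model and of the scale. The classical Mahalanobis distance, by contrast, tends to zero as $\sigma\to\infty$.

### B. Curvature, and hyperbolic space

Put $dr=\alpha\,d\sigma$. The sectional curvature of (2) on a plane containing $\partial_r$ is $-\partial_r^2\beta/\beta$ [3]. By (3), the choice $r=\log\sigma$ and $\beta=c+\sin r$ is realisable on every irreducible symmetric space, once $c$ is large. Its curvature takes both signs. This disproves the conjecture of [2, Remark f], with identifiable models when $\dim M\ge2$.

There is also a sharp limit on how negative the curvature can be.

**Proposition 3.** *Let $M$ be the hyperbolic space of dimension $d\ge2$ and curvature $-1$, and let $c>0$. There is a complete realisable metric with sectional curvature at most $-c$ if and only if $c<d/(d-1)^2$.*

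**Proof:** here $h=d-1$, and planes tangent to $M$ have curvature $-(1+(\partial_r\beta)^2)/\beta^2$. For a metric as stated, $r$ ranges over $\mathbb R$, $\beta^2>(d-1)^2/d$, and $\partial_r^2\beta\ge c\beta$. So $\beta$ attains a minimum, where $c\le1/\beta^2<d/(d-1)^2$. Conversely, $\beta=c^{-1/2}\cosh(\sqrt c\,r)$ gives constant curvature $-c$, and satisfies (3) when $c<d/(d-1)^2$. ■

## Appendix A. Proof of Theorem 2

The inequality $I\ge I^0$ is first made strict by adding noise. The profile is then made constant near $o$. Finally, small oscillations in this region supply exactly the missing part of the metric. Fix $\varrho_0>0$ such that $3\varrho_0$ is less than the injectivity radius of $M$.

The first step is a strict form of the classical monotonicity of Fisher information.

**Proposition 4.** *For each regular profile $f$, there is a regular profile $f'$ with $I[f'](U,U)\le I[f](U,U)$, where equality holds only if $I[f](U,U)=0$.*

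**Proof:** let $\lambda(x,y)$ be a smooth function of $d^2(x,y)$, positive if $d(x,y)<\varrho_0$ and zero otherwise. By homogeneity, it can be normalised to have integral $1$ in each variable. Put
$$f'_\sigma(x)^2=\int\lambda(x,y)f_\sigma(y)^2\,dy .$$
Since $\lambda$ is $G$-invariant, $f'$ is a profile and $f'\,Uf'=\int\lambda\,f\,Uf\,dy$. By Cauchy-Schwarz, the continuous function
$$\int\lambda(x,y)(Uf)^2(y)\,dy-(Uf')^2(x)$$
is non-negative. Its integral is $\frac14(I[f]-I[f'])(U,U)$. If this is zero, then $Uf/f$ is constant on every ball of radius $\varrho_0$, and hence on $M$. The constant is zero because $\langle f,Uf\rangle=0$.

By Fatou's lemma, both $I[f']$ and $I[f]-I[f']$ are lower semicontinuous. Their sum is continuous, so both are continuous. ■

**Proposition 5.** *If $f$ is a regular profile and $I[f]<I$, there is a profile $F$, with smooth Fisher form $I[F]<I$, such that $F_\sigma(x)=F_\sigma(o)$ near $\{o\}\times\Sigma$.*

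**Proof:** put $N_\sigma(\phi)=\|\phi_\sigma\|+\max_{I(U,U)=1}\|U\phi\|$. Write $I[f]\le c^2I$, with $c(\sigma)\in[0,1)$ continuous. By (9), if $b$ is tame and
$$N_\sigma(b-f)<\varepsilon(\sigma):=(1-c(\sigma))/4, \tag{15}$$
then $F=b/\|b\|$ has a smooth Fisher form, smaller than $I$.

Let $\theta_j(x)=\theta(j\,d(o,x))$, where $\theta$ is smooth, takes values in $[0,1]$, equals $1$ near $0$, and vanishes on $[1,\infty)$. For large $j$, put
$$a^j=\chi_jf+F_*/j,\qquad b^j_\sigma=(1-\theta_j)\,a^j_\sigma+\theta_j\,a^j_\sigma(o).$$
By Remarks 1 and 2, $N_\sigma(a^j-f)\to0$ locally uniformly in $\sigma$. The difference $b^j-a^j$ is supported in the ball of radius $1/j$. It is bounded along with its first derivatives, uniformly in $j$ and locally in $\sigma$. Hence $N_\sigma(b^j-f)\to0$ locally uniformly.

Take a locally finite partition of unity $(\pi_n)_{n\ge1}$ on $\Sigma$, with compact supports. Choose $j_n$ such that $N_\sigma(\pi_n(b^{j_n}-f))<2^{-n}\varepsilon(\sigma)$. Then $b=\sum\pi_nb^{j_n}$ is tame, satisfies (15), and is independent of $x$ near $\{o\}\times\Sigma$. ■

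Let $\mathcal S$ be the space of $K$-invariant symmetric forms on $V$, and let $m=\dim\mathcal S$.

**Proposition 6.** *Let $y\in M$ have stabiliser $K$, and let $O$ be a punctured ball about $y$. Let $\mathcal D$ consist of the $K$-invariant functions in $C_c^\infty(O)$ with integral zero.*

*(i) Consider sequences $e^N\in\mathcal D$ which tend uniformly to zero, each sequence being supported in a fixed compact subset of $O$. The limits $\lim B[e^N]$ are dense in the positive semidefinite cone of $\mathcal S$.*

*(ii) There exist $e',e''\in\mathcal D$ with disjoint supports, unit norms, and $B[e']=B[e'']$.*

**Proof of (i):** assume $O$ has radius less than $\varrho_0$. Put $\varrho=d(y,\cdot)$, and define $\Gamma_x\in V^*$ by $\Gamma_x(u)=D_u\varrho(x)$. For a non-zero $K$-invariant $a\ge0$ in $C_c^\infty(O)$, put
$$e^N=a\,(\sin N\varrho-c_N)/N,$$
where $c_N\in[-1,1]$ makes the integral zero. The Riemann-Lebesgue lemma, in polar coordinates, gives
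$$B[e^N]\longrightarrow2\int a^2\,\Gamma\otimes\Gamma .$$
By concentrating $a$ near an orbit $K\cdot x$, these limits approximate any positive multiple of the $K$-average of $\Gamma_x\otimes\Gamma_x$.

As $x$ tends to $y$ along the ray with unit direction $w$, $\Gamma_x(u)$ tends to $-Q(w,X_u\cdot y)$. The map $u\mapsto X_u\cdot y$ is an isomorphism onto $T_yM$, because $y$ has stabiliser $K$. So the $K$-average of $\xi\otimes\xi$ can be approximated, for every $\xi\in V^*$, within arbitrarily small punctured balls.

Every positive semidefinite element of $\mathcal S$ is a finite sum of such averages. Treating the summands in successively smaller balls makes the supports disjoint, so that their forms add.

**Proof of (ii):** take $m+2$ non-zero functions $\phi_i\in\mathcal D$, supported in disjoint shells. There is a non-trivial relation $\sum c_i(\|\phi_i\|^2,B[\phi_i])=0$ in $\mathbb R\oplus\mathcal S$. The functions $\sum_{c_i>0}\sqrt{c_i}\,\phi_i$ and $\sum_{c_i<0}\sqrt{-c_i}\,\phi_i$ have the same non-zero norm and the same form $B$. It remains to normalise them. ■

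**Proposition 7.** *Let $F$ be a profile with smooth Fisher form. Suppose $F_\sigma(x)=\kappa(\sigma)$ on an open set $\Omega\subset M\times\Sigma$, whose slice at each $\sigma$ contains a point with stabiliser $K$. Let $A'+R_\sigma$ be an invariant Riemannian metric without cross terms. Then there is a profile $f$ such that*
$$I[f]=I[F]+A'+R_\sigma,\qquad |f-F|<F/10,\qquad f=F\text{ outside }\Omega .$$

**Proof:** by Nash's theorem [10], there is an integer $\nu$ such that every smooth Riemannian metric on $\Sigma$ is induced by a smooth map into $\mathbb R^\nu$. For $\Sigma=(0,\infty)$, this is just arc length, with $\nu=1$.

*Step 1: choice of functions.* Each $R_\sigma$ has positive coordinates in some basis of $\mathcal S$ consisting of positive definite forms. This property is open in $\sigma$ and in the basis. Hence there are a locally finite family of compact sets $J_n\subset\Sigma$, $n\ge1$, and smooth functions $\zeta_n$ supported in their interiors, such that:

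- $\sum\zeta_n^2=1$;
- one basis as above serves for all $\sigma\in J_n$;
- $\{y_n\}\times J_n\subset\Omega$, for some $y_n$ with stabiliser $K$.

Call $n'$ a neighbour of $n$ if $J_{n'}$ meets $J_n$. Proceed by induction on $n$. Choose a punctured ball $O_n$ about $y_n$, with $O_n\times J_n\subset\Omega$, which avoids the points $y_{n'}$ of all neighbours and the supports of the functions chosen for earlier neighbours. This is possible because those supports are compact and, by the same rule, avoid $y_n$.

Using successively smaller balls, choose the following in $O_n$, with pairwise disjoint supports:

- a smooth $K$-invariant $\psi$, of compact support and integral $1$;
- pairs $e_i',e_i''$, for $1\le i\le\nu$, as in Proposition 6(ii);
- sequences $e_j^N$, for $1\le j\le m$, as in Proposition 6(i), whose limits $P_j=\lim B[e_j^N]$ form a basis in which $R_\sigma$ has positive coordinates for all $\sigma\in J_n$.

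For $\tau\in\mathbb R^\nu$, the function
$$e(\tau)=\nu^{-1/2}\sum_i(\cos\tau_i\,e_i'+\sin\tau_i\,e_i'')$$
has unit norm, and $P_0=B[e(\tau)]$ is independent of $\tau$.

*Step 2: the location part.* For $\delta>0$, put
$$v_n(\sigma,\tau)=-\delta\zeta_n^2\,\psi+\zeta_n\Big(\sqrt{t_0}\,e(\tau)+\sum_{j=1}^m\sqrt{t_j}\,e_j^N\Big), \tag{16}$$
where $t_0(\sigma),\dots,t_m(\sigma)$ solve the linear system
$$t_0+\sum_{j\ge1}t_j\|e_j^N\|^2=2\delta\kappa-\delta^2\zeta_n^2\|\psi\|^2, \tag{17a}$$
$$t_0P_0+\sum_{j\ge1}t_jB[e_j^N]=R_\sigma-\delta^2\zeta_n^2B[\psi]. \tag{17b}$$

As $N\to\infty$, the matrix of this system tends to an invertible block-triangular matrix. The solutions are therefore smooth, and converge in $C^1$ on $J_n$. In the limit, $t_0=\delta(2\kappa-\delta\zeta_n^2\|\psi\|^2)$, and the other $t_j$ are within $O(\delta)$, in $C^1$, of the coordinates of $R_\sigma$.

Thus, taking first $\delta$ small and then $N$ large, all the $t_j$ are positive on $J_n$. Moreover, $v_n$ and its first derivatives in $\sigma$ are as small as desired, uniformly in $x$ and $\tau$. Choose a positive continuous function $\eta$ on $\Sigma$ such that
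$$(2\|\partial_sF\|+\eta)^2<4\|\partial_sF\|^2+1\qquad\text{when }A'(s,s)=1,$$
and require, for these $s$,
$$|v_n|<\kappa/10,\qquad 2\|\partial_sv_n\|\le2^{-n}\eta. \tag{18}$$

Equation (17a) gives $2\langle F,v_n\rangle+\|v_n\|^2=0$, and (17b) gives $B[v_n]=\zeta_n^2R_\sigma$. For fixed $\sigma$, the $v_n$ have disjoint supports, on which $D_uF=0$. Consequently, $H=F+\sum v_n$ satisfies, for all $\tau$,
$$|H-F|<F/10,\qquad\|H\|=1,\qquad B[H]=B[F]+R_\sigma. \tag{19}$$

*Step 3: the scale part.* The functions $e_i',e_i''$ are orthonormal and have integral zero, and $\partial_sF$ is constant on their supports. Together with the disjointness of supports, this shows that $\|\partial_sH\|^2$ is independent of $\tau$, and that
$$\langle\partial_sH,\partial_{\tau_i}H\rangle=0,\qquad\langle\partial_{\tau_i}H,\partial_{\tau_j}H\rangle=T\,\delta_{ij},\qquad T=\nu^{-1}\sum_n\zeta_n^2\,t_{0,n}>0 .$$
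Here $t_{0,n}$ is the function $t_0$ of index $n$. By (18),
$$A''(s,s)=4\|\partial_sF\|^2+A'(s,s)-4\|\partial_sH\|^2$$
is a smooth Riemannian metric on $\Sigma$. Choose a smooth map $\tau:\Sigma\to\mathbb R^\nu$ inducing $A''/(4T)$, and put $f_\sigma=H(\sigma,\tau(\sigma))$. By (19), this is a profile with the required location part. Its scale part is
$$4\|\partial_sf\|^2=4\|\partial_sH\|^2+4T\,|d\tau(s)|^2=4\|\partial_sF\|^2+A'(s,s).$$

*Step 4: the cross terms.* Locally in $\sigma$, one has a finite sum $f-F=\sum c_i(\sigma)\phi_i$, where the $\phi_i$ have disjoint compact supports on which $F=\kappa$. Therefore, by (6),
$$\langle\partial_sf,D_uf\rangle-\langle\partial_sF,D_uF\rangle=\sum_i c_i\Big(\partial_s\kappa\int D_u\phi_i+\partial_sc_i\int\phi_iD_u\phi_i\Big)=0 .$$
So the cross terms are unchanged. ■

**Proof of realisability in Theorem 2:** since $I\ge I^0$ and $I>0$, Proposition 4 gives a regular profile with Fisher form strictly smaller than $I$. Proposition 5 then gives $F$, such that $I-I[F]$ is a smooth invariant Riemannian metric. Choose a continuous function $0<\varrho(\sigma)<\varrho_0$ such that $F_\sigma$ is constant on the ball of radius $\varrho(\sigma)$ about $o$.

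By Remark 4, there is a $\Psi$ with $\Psi^*(I-I[F])=A'+R_\sigma$. If $K$ fixes no non-zero vector, take $\Psi=\mathrm{id}$. Compose the model of $F$ with $\Psi$. Its profile is now constant on the ball of radius $\varrho(\sigma)$ about $\Psi_\sigma(o)$. This point has stabiliser $K$, since $\Psi_\sigma$ is an equivariant diffeomorphism.

Proposition 7 therefore gives a model with Fisher form $\Psi^*I$. Composing it with $\Psi^{-1}$ realises $I$. The resulting profile $f$ satisfies
$$|f-F|<F/10,\qquad f_\sigma(x)=F_\sigma(x)\ \text{ if }\ d(o,x)\ge\varrho(\sigma), \tag{20}$$
which will be used below. ■

**Proof of identifiability in Theorem 2:** let $\dim M\ge2$. In the proof of Proposition 5, modify $b$ twice before normalising, by amounts small enough to preserve positivity and (15).

First, let $L=2\dim\Sigma+1$, and take points $x_0,\dots,x_L$ whose distances from $o$ are distinct and lie in $(\varrho_0,2\varrho_0)$. By Whitney's theorem, injective maps are dense in $C^\infty(\Sigma,\mathbb R^L)$ for the strong topology [17, Chapter II, §5]. Add to $b$ small $\sigma$-dependent multiples of radial bump functions, supported near the spheres through $x_1,\dots,x_L$. In this way, one can arrange that
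$$\sigma\longmapsto\big(b_\sigma(x_i)/b_\sigma(x_0)\big)_{1\le i\le L}\quad\text{is injective}. \tag{21}$$

Second, points have zero capacity in dimension at least $2$. So there are smooth, radially non-increasing functions $\omega_n$, equal to $1$ near $o$, with arbitrarily small support and arbitrarily small $B[\omega_n]$. Add $\sum\pi_nc_n\omega_n$ to $b$. Here $c_n$ exceeds three times the supremum of $b$ on $M\times\operatorname{supp}\pi_n$. The function $\omega_n$ is supported in a ball of radius less than $\varrho_0$ on which $b_\sigma$ is constant for $\sigma\in\operatorname{supp}\pi_n$.

Now $F_\sigma$ is still constant near $o$. It is radially non-increasing on a ball of radius less than $\varrho_0$, and it is smaller than $F_\sigma(o)/3$ outside that ball. By (20), the set $\{f_\sigma>\frac12\max f_\sigma\}$ is a ball about $o$ of radius less than $\varrho_0$. Such a ball determines its centre, so the density $p(\cdot|\bar x,\sigma)$ determines $\bar x$. It then determines $f_\sigma$, and hence $\sigma$, by (20) and (21). ■
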